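\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Observed Information Adaptive Designs\\ for Unknown Stationary Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observed information adaptive designs were developed for independent errors with a known distribution, where they save a bounded number of observations. In this work the errors of a linear regression are an unknown stationary ergodic process with a finite moment of some order above two. No mixing, smoothness or parametric assumption is made. The design region is required to have a symmetry that holds for treatment contrasts, two-level factorials and centrally symmetric regions. The limiting minimax mean square error over all sequential designs is determined. It is attained by a single ancillary design and estimator that do not depend on the error law. The gain over the best fixed design, even one chosen with full knowledge of that law, can be of first order. For Markov errors of order $k$ with finite Fisher information the gain is at most a factor $k+1$, and this constant is sharp. There are bounded ergodic errors for which the adaptive design has mean square error $o(n^{-1})$, while the minimax mean square error of fixed designs is of order $n^{-1}$.
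\end{abstract}

\section{Introduction}\label{sec:intro}

Fisher observed that the configuration of a sample says nothing about a location parameter, yet indicates how precisely that parameter has been estimated \cite{Fisher}. Efron and Hinkley showed that the observed information summarizes this precision \cite{EH}. Lane turned these ideas into a design principle \cite{Lane19,Lane20,Lane22}. His \emph{observed information adaptive design} (OAD) chooses each run from ancillary features of the earlier runs. It improves on the fixed optimal design although it learns nothing about the population.

The principle has had two limitations. The saving proved in \cite{Lane19} is a bounded number of observations, so the relative gain vanishes as the experiment grows. The error distribution must also be known, which that paper identifies as the main weakness of the method.

Both limitations are addressed here by starting from the fact that a sequential experiment is a time series. When errors are dependent, the information in the next run can be predicted from the preceding residuals. This work determines how much such prediction is worth at first order, and shows that the full amount can be obtained without a model for the errors.

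\subsection{The Model}

Responses are observed from
\begin{equation}\label{eq:model}
y_t=x_t^T\beta+\eps_t,\qquad t=1,\ldots,n,
\end{equation}
where $\beta\in\R^p$ and $x_t$ lies in a compact set $\X$ that spans $\R^p$. The errors have law $P$ and are not affected by the design. They need not have mean zero, so an unknown intercept is part of $P$. The experimenter has a source of randomization $\omega$, independent of the errors. In a \emph{sequential design} $x_t$ is a Borel function of $(\omega,y_1,\ldots,y_{t-1})$. In a \emph{fixed design} it is a function of $\omega$ alone. The main result uses two conditions.

\begin{condition}\label{C1}
The errors are stationary and ergodic, and $\E|\eps_1|^q<\infty$ for some $q>2$.
\end{condition}

\begin{condition}\label{C2}
The region is \emph{balanced}: there is a finite group $\Gamma$ of orthogonal matrices with $Q\X=\X$ for all $Q\in\Gamma$ and $\sum_{Q\in\Gamma}Q=0$.
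\end{condition}

Every region with $\X=-\X$ is balanced. This includes the comparison of two treatments, $\X=\{-1,1\}$. The contrasts among $d$ treatments give a balanced region, namely the vertices of a regular simplex on the unit sphere of $\R^{d-1}$. So does a two-level factorial model with any set of main effects and interactions, with $\Gamma$ generated by reversing the levels of a factor.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The minimax risks when $P$ is \emph{known} are
\[
\mathcal R_n^A(P)=\inf_{\text{sequential}}\ \inf_{\hat\beta}\ \sup_\beta \E|\hat\beta-\beta|^2,
\qquad
\mathcal R_n^F(P)=\inf_{\text{fixed}}\ \inf_{\hat\beta}\ \sup_\beta \E|\hat\beta-\beta|^2 .
\]

\subsection{Optimal Design with Dependent Errors}

The classical theory chooses a run order in advance for a given covariance structure \cite{Williams,KW}. Work on switchback experiments is mainly concerned with carryover effects \cite{BSZ}. Markov decision methods have been used when the treatments drive an observed state \cite{GJR}, and for robust sequential allocation \cite{Wen}. In \eqref{eq:model} there is no carryover and there are no covariates. Any gain from adaptation must come from the residuals.

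\subsection{Unknown Error Distributions}

For independent errors, slopes can be estimated as well without knowledge of the error density as with it; see \cite{Bickel}, and \cite{Stone} for the symmetric location problem. Standard extensions to time series assume parametric dynamics driven by independent innovations \cite{Kreiss,DKW}. Here the entire law of the process is unknown, and the design has to be learned along with the estimator. Under ergodicity alone there is no central limit theorem and no rate in the law of large numbers, so the usual arguments do not apply.

\subsection{Adaptive Designs}

Section \ref{sec:info} defines information rates $\Psi_A\ge\Psi_F$ for sequential and fixed designs, and gives lower bounds on the risk at every sample size. Section \ref{sec:adapt} constructs a \emph{universal} OAD (UOAD) that does not depend on $P$. Section \ref{sec:cond} shows that it is ancillary. The main result, Theorem \ref{thm:main}, is that under Conditions \ref{C1} and \ref{C2} its estimator satisfies
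\[
\lim_{n\to\infty}n\sup_\beta\E|\hat\beta-\beta|^2=\lim_{n\to\infty}n\mathcal R_n^A(P)=1/\Psi_A .
\]
Section \ref{sec:eff} also compares $\Psi_A$ with $\Psi_F$. Section \ref{sec:ex} gives a threshold autoregression in which the best fixed design needs, in the limit, $42\%$ more observations than the UOAD.

\section{Information}\label{sec:info}

Let $C_b^2$ denote the bounded functions with bounded continuous derivatives of orders one and two. A stationary law $P$ is \emph{regular} if, for every $m$, there are square integrable functions $S_1,\ldots,S_m$ of $(\eps_1,\ldots,\eps_m)$ such that
\begin{equation}\label{eq:score}
\E[\partial_t g(\eps_1,\ldots,\eps_m)]=\E[g(\eps_1,\ldots,\eps_m)S_t],\qquad g\in C_b^2(\R^m).
\end{equation}
This is the weak definition of finite Fisher information \cite{Huber}. It says that $(\eps_1,\ldots,\eps_m)$ has a density $f_m\in W^{1,1}$ and that the scores $S_t=-\partial_tf_m/f_m$ are square integrable.

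A \emph{policy} of length $m$ is a list $u=(u_1,\ldots,u_m)$ in which $u_t$ is an $\X$-valued Borel function of $\eps_1,\ldots,\eps_{t-1}$. Its score and information are
\[
S_u=\sum_{t=1}^mS_tu_t\qquad\text{and}\qquad J(u)=\E[S_uS_u^T].
\]
Let $\mathcal M_m^A$ be the closed convex hull of the matrices $J(u)/m$. Let $\mathcal M_m^F$ be the corresponding hull for policies in which every $u_t$ is constant.

For a symmetric matrix $M$ define
\[
\Psi(M)=\min\{\tr(VMV):V\succeq0,\ \tr V=1\}.
\]
By the Cauchy--Schwarz inequality this is the $A$-criterion $1/\tr M^{-1}$ when $M$ is positive definite. On all symmetric matrices $\Psi$ is concave, increasing, positively homogeneous, orthogonally invariant and $1$-Lipschitz, and $\Psi(M)\le\lambda_{\min}(M)$. The \emph{adaptive} and \emph{fixed information rates} are
\begin{equation}\label{eq:rates}
\Psi_A=\sup_m\max_{M\in\mathcal M_m^A}\Psi(M),\qquad
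\Psi_F=\sup_m\max_{M\in\mathcal M_m^F}\Psi(M).
\end{equation}
Taking $m=1$ shows that both are positive. If $P$ is not regular, both are defined to be infinite, with $1/\infty=0$.

\begin{theorem}\label{thm:lower}
For every stationary $P$ and every $n$,
\[
\mathcal R_n^A(P)\ge\frac1{n\Psi_A}\qquad\text{and}\qquad \mathcal R_n^F(P)\ge\frac1{n\Psi_F}.
\]
\end{theorem}

Because \eqref{eq:rates} is a supremum over $m$, the bound is approached by policies of finite length, however long the memory of the errors. It remains to repeat such a policy in such a way that the information from the repetitions adds up. This is done by randomization, in the spirit of the superadditivity of Fisher information \cite{Carlen}.

\section{Adaptive Design}\label{sec:adapt}

In this section $\X$ is balanced. Fix linearly independent points $a_1,\ldots,a_p\in\X$, and put $F=(a_1,\ldots,a_p)$ and $M_0=FF^T/p$.

\subsection{Observed Information without a Likelihood}

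A \emph{rule} is a triple $c=(m,u,G)$. Here $u_t$, $t\le m$, is a Lipschitz function of $e_1,\ldots,e_{t-1}$ with values in $\conv\X$, and $G\in C_b^2(\R^m;\R^p)$ is a working score. The \emph{size} of the rule is the largest of $m=m_c$, the Lipschitz constants of the $u_t$, and the suprema of $|G|$, $|\nabla G|$ and $|\nabla^2G|$. Define
\[
D_c(e)=\sum_{t=1}^m\partial_tG(e)\,u_t(e)^T,\qquad
\Lambda_c(e)=D_c(e)+D_c(e)^T-G(e)G(e)^T .
\]
The matrix $\Lambda_c$ plays the part of observed information. It is a directional version of the score matching criterion \cite{Hyv}, and it can be evaluated without knowing $P$.

Rules of a given length and bounded size form a separable space under locally uniform convergence of $(u,G,\nabla G)$. Take a countable dense subset for each length and each integer bound. List their union as $c_1,c_2,\ldots$ and call it the \emph{dictionary}. It does not depend on $P$.

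\begin{lemma}\label{lem:var}
Let $P$ be stationary and $\X$ balanced. For every $\kappa<\Psi_A$ there is a finitely supported probability vector $\lambda$ on the dictionary with
\[
\Psi\Big(\sum_c\lambda_c\,m_c^{-1}\,\E\Lambda_c(\eps_1,\ldots,\eps_{m_c})\Big)>\kappa .
\]
For $\kappa<\Psi_F$ the same holds for a finite mixture of rules whose $u_t$ are constant.
\end{lemma}

For an interval of times $I$ and a sequence $e$, the empirical version of $m_c^{-1}\E\Lambda_c$ is
\[
L_c(I;e)=\frac1{m_c|I|}\sum_{t:\,[t,t+m_c-1]\subset I}\Lambda_c(e_t,\ldots,e_{t+m_c-1}).
\]

\subsection{Universal Observed Information Adaptive Design}

For large $n$ put
\[
K=\lceil\log\log n\rceil,\quad H=1+\lceil\log K\rceil,\quad
N=\Big\lfloor\frac{\log n}{8\log H}\Big\rfloor,\quad
n_0=p\Big\lfloor\frac n{pH}\Big\rfloor,\quad \tau=\frac1K .
\]
Let $\mathcal D$ consist of those of $c_1,\ldots,c_K$ that have size at most $K$, a null rule with $m=1$ and $G=0$, and the \emph{basic rules}
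\[
m=1,\quad u=a_i,\quad G(e)=a_is^{-1}\sin(e/s),\qquad i=1,\ldots,p,\quad s=1,\ldots,K .
\]
By Carath\'eodory's theorem every point of $\conv\X$ is the mean of a distribution on $\X$. These distributions, and the maximizers below, are selected measurably. All draws use fresh randomization.

\begin{algorithm}\label{alg} Universal Observed Information Adaptive Design (UOAD).
\begin{enumerate}
\item Divide the first $n_0$ runs into groups of $p$. For each group draw $Q$ uniformly from $\Gamma$, observe at $Qa_1,\ldots,Qa_p$, and solve the $p$ equations $y_t=x_t^Tb$. Let $\tilde\beta$ be the average of the solutions. All later residuals are $r_t=y_t-x_t^T\tilde\beta$.
\item Draw $\ell$ uniformly from $\{H^{N+1},H^{N+2},\ldots,H^{2N}\}$. Divide the remaining runs into as many cycles of length $H\ell$ as fit. A cycle is a \emph{pilot} of $\ell$ runs followed by a \emph{main stretch} of $(H-1)\ell$ runs. Pilot runs, and any skipped or leftover runs, are placed at $a_1$.
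\item After a pilot $I$, find a probability vector $\lambda$ on $\mathcal D$ that maximizes $\Psi\{\sum_c\lambda_cL_c(I;r)\}$. Draw a rule $(m,u,G)$ from $\lambda$. Skip a number of runs that is uniform on $\{0,\ldots,m-1\}$, and fill the rest of the main stretch with as many consecutive \emph{blocks} of length $m$ as fit.
\item For each block draw $Q$ uniformly from $\Gamma$. Place its $t$th run at $Qz_t$, where $z_t\in\X$ is drawn with mean $u_t$, evaluated at the earlier residuals of the block.
\item Index all blocks by $j$. Block $j$ has rule $c(j)$, working score $G_j$, group element $Q_j$, residual vector $\boldsymbol r_j$, and design matrix $X_j$ with one row per run. Compute
\[
\hat U=\sum_jQ_jG_j(\boldsymbol r_j),\quad
\hat A=\sum_jQ_j\nabla G_j(\boldsymbol r_j)X_j,\quad
\hat Z=\Psi\Big(\frac1n\sum_j\Lambda_{c(j)}(\boldsymbol r_j)\Big).
\]
If $\hat Z\ge\tau$ and the smallest singular value of $\hat A$ is at least $n\tau/2$, report $\hat\beta=\tilde\beta+\hat A^{-1}\hat U$. Otherwise report $\hat\beta=\tilde\beta$.
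\end{enumerate}
\end{algorithm}

Step 3 is a finite optimal design problem whose candidate points are feedback rules. Two devices take the place of assumptions on $P$. The matrices $Q_j$ make the terms of the estimating equation, at the true $\beta$, independent and centered given the errors. The random length $\ell$ makes a pilot representative of the stretch that follows it, at a rate that does not depend on $P$. The second device comes from the literature on selective prediction \cite{Drucker,QV}.

\section{Conditional Inference}\label{sec:cond}

Like the design of \cite{Lane19}, the UOAD is ancillary. This permits inference conditional on the whole error sequence.

\begin{theorem}\label{thm:anc}
Let $\X$ be balanced. Under Algorithm \ref{alg} the design points and $\hat\beta-\beta$ are functions of the errors and $\omega$ alone. For $b\in\R^p$ let $k_\alpha(b)$ be the $1-\alpha$ quantile, over $\omega$, of $|\hat\beta-\beta|$ when the error sequence is held equal to the observed $(y_t-x_t^Tb)_{t\le n}$. Then
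\[
\{b:|\hat\beta-b|\le k_\alpha(b)\}
\]
covers $\beta$ with probability at least $1-\alpha$, given any error sequence.
\end{theorem}

In particular, the mean square error of the UOAD does not depend on $\beta$.

\section{Efficiency of the Universal Design}\label{sec:eff}

\subsection{Minimax Efficiency}

\begin{theorem}\label{thm:main}
Let the errors be stationary and ergodic with a finite moment of some order above two, and let $\X$ be balanced. Then the estimator of Algorithm \ref{alg} satisfies
\[
\lim_{n\to\infty}n\sup_\beta\E|\hat\beta-\beta|^2=\lim_{n\to\infty}n\mathcal R_n^A(P)=\frac1{\Psi_A}.
\]
Moreover, $n\mathcal R_n^F(P)\to1/\Psi_F$. If $P$ is regular, both suprema over $m$ in \eqref{eq:rates} are limits as $m\to\infty$.
\end{theorem}

Thus an experimenter who knows the error law, and may use any sequential design and any estimator, has no advantage over the UOAD at order $n^{-1}$. When $\Psi_A$ is finite, the best fixed design needs $\Psi_A/\Psi_F$ times as many observations for the same limiting precision.

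\subsection{Efficiency Relative to Fixed Designs}

Let $\Psi_0=\max\{\Psi(M):M\in\conv\{xx^T:x\in\X\}\}$ be the value of the classical $A$-optimal design. For regular errors that are Markov of order $k\ge1$, define
\[
s_{t,j}=-\frac{\partial}{\partial\eps_{t-j}}\log f(\eps_t\mid\eps_{t-1},\ldots,\eps_{t-k}),\qquad
I_{ij}(t)=\E[s_{t,i}s_{t,j}\mid\eps_{t-1},\ldots,\eps_{t-k}]
\]
for $0\le i,j\le k$, and let $\mu=\sum_j\E s_{t,j}^2$.

\begin{theorem}\label{thm:markov}
Assume Conditions \ref{C1} and \ref{C2}, and let $P$ be regular.
\begin{enumerate}
\item[(a)] If the errors are Markov of order $k$, then
$\mu\Psi_0\le\Psi_F\le\Psi_A\le(k+1)\mu\Psi_0$.
\item[(b)] Let the errors be Markov of order one, and write $b=I_{01}(t)$. Suppose that $\X=-\X$ and $h(b)=|b|$, or that $\X$ is the simplex of $d$ treatments and $h(b)=\max\{b,-b/(d-1)\}$. Then
\[
\Psi_A=\{\mu+2\E h(b)\}\Psi_0,\qquad \Psi_F=\{\mu+2h(\E b)\}\Psi_0 .
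\]
Hence $\Psi_A>\Psi_F$ if and only if $b$ takes each sign with positive probability.
\item[(c)] If the errors are a Gaussian process, or are Markov with non-random $I_{ij}$, then $\Psi_A=\Psi_F$.
\end{enumerate}
\end{theorem}

Part (c) covers independent errors, which explains why the gain in \cite{Lane19} is of second order. It also covers causal linear autoregressions with independent, identically distributed innovations. Part (a) shows that for first order Markov errors adaptation can at most double the information. There is an analogous factor of two for the feedback capacity of Gaussian channels \cite{CP}. The next result shows that (a) is sharp and that no such bound holds in general.

\begin{theorem}\label{thm:sharp}
Let $\X=\{-1,1\}$.
\begin{enumerate}
\item[(a)] For each $k\ge1$, the supremum of $\Psi_A/\Psi_F$ over bounded, regular, stationary ergodic Markov errors of order $k$ is $k+1$.
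\item[(b)] There are bounded, regular, stationary ergodic errors with $\Psi_F<\infty=\Psi_A$. For these errors the UOAD has mean square error $o(n^{-1})$, while $\mathcal R_n^F(P)\ge1/(n\Psi_F)$ for all $n$.
\end{enumerate}
\end{theorem}

\section{Illustrative Example}\label{sec:ex}

Consider two treatments and the threshold autoregression
\[
\eps_t=-\rho|\eps_{t-1}|+\zeta_t,\qquad 0<\rho<1,
\]
with independent standard normal $\zeta_t$ \cite{ANZ}. The recursion is a contraction, so it has a stationary ergodic solution with all moments finite. The marginal law is a normal convolution, and the solution is regular. Here $s_{t,0}=\zeta_t$ and $s_{t,1}=\rho\sgn(\eps_{t-1})\zeta_t$. Thus $\mu=1+\rho^2$ and $b=\rho\sgn(\eps_{t-1})$. An optimal policy repeats the treatment after a positive error and switches after a negative one.

By the symmetry of $\zeta_t$, the variable $|\eps_t|$ has the law of $|W|$, where $W$ is normal with mean zero and variance $(1-\rho^2)^{-1}$. With $W$ independent of $\zeta_t$,
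\[
P(\eps_t>0)=P(\zeta_t>\rho|W|)=\tfrac12-\pi^{-1}\arcsin\rho .
\]
Theorem \ref{thm:markov}(b) now gives
\[
\frac{\Psi_A}{\Psi_F}=\frac{(1+\rho)^2}{1+\rho^2+(4/\pi)\rho\arcsin\rho}.
\]
For $\rho=0.1$, $0.25$, $0.5$ and $0.75$ the ratio is $1.18$, $1.37$, $27/19\approx1.42$ and $1.29$. Weak dependence is therefore enough for a substantial gain.

\section{Discussion}

This work has determined the first order value of adaptation in linear regression on a balanced region, for stationary ergodic errors with a moment of order above two. The optimum is attained by an ancillary design, and it does not require the error law. The gain is not the result of learning the population, since the fixed designs used for comparison are chosen with $P$ known. It comes from reacting to the observed sample, which is the distinction drawn in \cite{Lane19}.

The convergence in Theorem \ref{thm:main} is uniform in $\beta$ but pointwise in $P$, and no rate is claimed. The tuning sequences were chosen to cover every ergodic law and are not practical recommendations. In an application one would use a small dictionary, such as the switching rules suggested by Theorem \ref{thm:markov}(b). The second order saving of \cite{Lane19} under independent errors is not shown to be retained. Unbalanced regions, such as quadratic regression on an interval, remain open.

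\section{Technical Details}\label{sec:tech}

\subsection{Technical Conditions}

Under Condition \ref{C1} it may be assumed that $2<q\le4$. The $L^a$ norm is written $\|\cdot\|_a$. Constants $C$ may depend on $P$ and $\X$, but not on $n$, and may change from line to line. In Algorithm \ref{alg}, $n^{1/8}\le\ell\le n^{1/4}$, $H\le K$ for large $n$, and $N$ grows faster than every power of $K$.

Suppose $P$ is regular and $w$ is a bounded Borel function of $\eps_1,\ldots,\eps_{t-1}$. Applying \eqref{eq:score} to $g$ times a mollification of $w$, and passing to the limit, gives
\begin{equation}\label{eq:score2}
\E[w\,\partial_tg]=\E[wgS_t].
\end{equation}
Taking $g=1$ shows that $\E S_u=0$ for every policy.

\subsection{Proof of Theorem \ref{thm:lower}}

Only regular $P$ need be considered. The argument is that of the van Trees inequality \cite{GL}. Give $\beta$ a smooth compactly supported density $\pi$ with finite information matrix $I_\pi$. Projecting onto a ball that contains its support, assume that $\hat\beta$ is bounded.

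Fix $\omega$, and let $X(y)$ be the $n\times p$ design matrix. Its $t$th row depends only on $y_1,\ldots,y_{t-1}$. Hence $y\mapsto y-X(y)\beta$ is a bijection that preserves Lebesgue measure, by Fubini's theorem. So $y$ has density $f_n(y-X(y)\beta)$. Put $T=\sum_tS_tx_t+\nabla\log\pi(\beta)$. Then
\begin{equation}\label{eq:vt}
\E[(\hat\beta-\beta)T^T]
=\E_\omega\iint(\hat\beta-\beta)\big\{f_n\nabla\pi-\pi X^T\nabla f_n\big\}^T\,dy\,d\beta=I_p,
\end{equation}
where $f_n$ and $\nabla f_n$ are evaluated at $y-X(y)\beta$. For a smooth density the second equality is integration by parts in $\beta$. The double integral is continuous in $f_n\in W^{1,1}$, because the map above preserves measure. The general case therefore follows by mollification.

For fixed $(\omega,\beta)$ the design, written as a function of the errors, is a policy. Its score has mean zero. Thus $\E[TT^T]=nM+I_\pi$ for some $M\in\mathcal M_n^A$. From \eqref{eq:vt} and the Cauchy--Schwarz inequality,
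\[
\E|\hat\beta-\beta|^2\ge\tr(nM+I_\pi)^{-1}\ge\{n\Psi(M)+|I_\pi|\}^{-1}.
\]
Dilating $\pi$ sends $I_\pi$ to zero, so
\begin{equation}\label{eq:finite}
n\mathcal R_n^A(P)\ge1\Big/\max_{M\in\mathcal M_n^A}\Psi(M).
\end{equation}
For a fixed design the policies are constant, and \eqref{eq:finite} holds with $F$ in place of $A$. \qed

\subsection{Proof of Lemma \ref{lem:var}}

Let $P$ be regular. For a policy $u$ and $G\in C_b^2$, define $D$ and $\Lambda$ as for a rule. By \eqref{eq:score2}, $\E D=\E[GS_u^T]$. Therefore
\[
\E\Lambda=J(u)-\E[(G-S_u)(G-S_u)^T].
\]
Since $C_b^2$ is dense in $L^2$, $\E\Lambda$ can be made arbitrarily close to $J(u)$. With $G$ held fixed, mollify each $u_t$. The result is Lipschitz, takes values in $\conv\X$, and converges to $u_t$ almost everywhere. Thus $J(u)$ is a limit of matrices $\E\Lambda_c$ of rules, and constant policies remain constant. Finite mixtures and the continuity of $\Psi$ give the required inequalities.

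If $P$ is not regular, the Riesz representation theorem gives $m$ and $t$ for which no bound $|\E\partial_tg|\le C\|g\|_2$ holds. After scaling $g$, this means that $\E(2\partial_tg-g^2)$ is unbounded above. Take $u_t=a_i$, all other components of $u$ equal to $0\in\conv\X$, and $G=a_ig$. The uniform mixture over $i$ has matrix $m^{-1}\E(2\partial_tg-g^2)M_0$, whose criterion value is arbitrarily large.

In both cases bounded convergence allows each rule to be replaced by a nearby member of the dictionary, for the first assertion. \qed

\subsection{Proof of Theorem \ref{thm:anc}}

A group in Step 1 with error vector $e$ has solution $\beta+QF^{-T}e$. Hence $\Delta=\tilde\beta-\beta$ depends only on the errors and $\omega$. Since $r_t=\eps_t-x_t^T\Delta$, induction on $t$ gives the same property for all residuals and design points, and so for $\hat\beta-\beta$. At $b=\beta$ the sequence $y_t-x_t^Tb$ is the true error sequence. Thus $k_\alpha(\beta)$ is the conditional quantile of $|\hat\beta-\beta|$ given the errors. \qed

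\subsection{Proof of Theorem \ref{thm:main}}

Let $\boldsymbol\eps_j$ be the error vector of block $j$, and put
\[
Z=\Psi\Big(\frac1n\sum_j\Lambda_{c(j)}(\boldsymbol\eps_j)\Big).
\]
The first lemma bounds the risk in terms of $Z$. The second shows that $Z$ is nearly as large as it would be if each main stretch were known in advance.

\begin{lemma}\label{lem:est}
Assume Conditions \ref{C1} and \ref{C2}. Run Algorithm \ref{alg} with any $n_0\ge n/(2H)$ and any $\tau\ge1/K$. In Step 3 let $\lambda$ be any function of the pilot residuals that is supported on rules of size $O(K)$. Then
\[
\sqrt n\,\|\hat\beta-\beta\|_2\le
\big(\E[Z^{-1}1\{Z\ge\tau/2\}]\big)^{1/2}
+C\sqrt{n/n_0}\;P(Z<2\tau)^{1/2-1/q}+o(1).
\]
\end{lemma}

\begin{proof}
Given the errors, $\Delta$ is an average of independent centered vectors $QF^{-T}e$. The Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:Delta}
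\|\Delta\|_q\le Cn_0^{-1/2}\le K^Cn^{-1/2}.
\end{equation}

Let $\mathcal G$ be generated by the errors, the draws of Step 1, $\ell$, and the rules and skips drawn in Step 3. Pilot runs are placed at a non-random point, so none of these variables depends on the draws of Step 4. Hence the $Q_j$ are independent and uniform given $\mathcal G$. Write $\langle M\rangle=|\Gamma|^{-1}\sum_QQMQ^T$, and define
\[
U=\sum_jQ_jG_j(\boldsymbol\eps_j),\qquad
A=\sum_j\langle D_{c(j)}(\boldsymbol\eps_j)\rangle,\qquad
B=\sum_j\langle G_j(\boldsymbol\eps_j)G_j(\boldsymbol\eps_j)^T\rangle .
\]
Then $A$, $B$ and $Z$ are $\mathcal G$-measurable. By Condition \ref{C2} the terms of $U$ are conditionally centered. So $\E[UU^T\mid\mathcal G]=B$ and $\|U\|_4\le K^C\sqrt n$.

Concavity and invariance give $\Psi(A+A^T-B)\ge nZ$. Suppose $Z>0$. Then $A+A^T\succeq nZI_p$, so the singular values of $A$ are at least $nZ/2$. If $B$ is nonsingular, expanding $(A-B)^TB^{-1}(A-B)\succeq0$ and inverting gives
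\[
A^{-1}BA^{-T}\preceq(A+A^T-B)^{-1}.
\]
This extends to singular $B$ by continuity. Therefore
\begin{equation}\label{eq:sandwich}
n\E[\,|A^{-1}U|^2\mid\mathcal G]\le Z^{-1}\qquad\text{on }\{Z>0\}.
\end{equation}

Next compare $\hat A=\sum_j\sum_tQ_j\,\partial_tG_j(\boldsymbol r_j)z_{jt}^TQ_j^T$ with $A$. Make four successive replacements:
\begin{enumerate}
\item[(i)] $\partial_tG_j(\boldsymbol r_j)$ by $\partial_tG_j(\boldsymbol\eps_j)$;
\item[(ii)] $z_{jt}$ by its conditional mean $u_t(\boldsymbol r_j)$;
\item[(iii)] $u_t(\boldsymbol r_j)$ by $u_t(\boldsymbol\eps_j)$;
\item[(iv)] $Q_jD_{c(j)}(\boldsymbol\eps_j)Q_j^T$ by its average over $\Gamma$.
\end{enumerate}
Since $\boldsymbol r_j=\boldsymbol\eps_j-X_j\Delta$, the changes in (i) and (iii) are at most $K^Cn|\Delta|$. Given $\mathcal G$, the changes in (ii) and (iv) are sums of at most $n$ martingale differences, each bounded by $K^C$. Thus $\|\hat A-A\|_2\le K^C\sqrt n$. Also $|\hat Z-Z|\le K^C|\Delta|$. The event
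\[
\mathcal F=\{|\Delta|\le n^{-1/4},\ |\hat A-A|\le n^{3/4}\}
\]
has $P(\mathcal F^c)\le K^Cn^{-1/2}$. Let $\mathcal A$ be the event that the correction in Step 5 is used. For large $n$,
\begin{equation}\label{eq:incl}
\mathcal F\cap\{Z\ge2\tau\}\subset\mathcal A,\qquad
\mathcal F\cap\mathcal A\subset\{Z\ge\tau/2\}.
\end{equation}

Taylor expansion of $G_j$ about $\boldsymbol r_j$ gives $U=\hat U+\hat A\Delta+\varrho$, where
\[
|\varrho|\le K^Cn\min(|\Delta|,|\Delta|^2)\le K^Cn|\Delta|^{q/2}.
\]
On $\mathcal A$ it follows that $\hat\beta-\beta=\hat A^{-1}(U-\varrho)$. Hence
\[
\hat\beta-\beta=A^{-1}U1_{\mathcal A\cap\mathcal F}+\Delta1_{\mathcal A^c}
+(\hat A^{-1}-A^{-1})U1_{\mathcal A\cap\mathcal F}
+\hat A^{-1}U1_{\mathcal A\setminus\mathcal F}
-\hat A^{-1}\varrho1_{\mathcal A}.
\]
On $\mathcal A$, $|\hat A^{-1}|\le CK/n$. On $\mathcal A\cap\mathcal F$, $|\hat A^{-1}-A^{-1}|\le K^Cn^{-5/4}$. After multiplication by $\sqrt n$, the last three terms have $L^2$ norms at most $K^Cn^{-1/4}$, $K^Cn^{-1/8}$ and $K^Cn^{1/2-q/4}$. All three tend to zero. The first term is bounded by \eqref{eq:sandwich} and \eqref{eq:incl}. The second is bounded by H\"older's inequality, \eqref{eq:Delta} and $P(\mathcal A^c)\le P(Z<2\tau)+P(\mathcal F^c)$.
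\end{proof}

Return to Algorithm \ref{alg} as stated. Let $R$ be the number of cycles, with pilots $I_i$ and main stretches $I_i'$. Let $\theta=R(H-1)\ell/n$. For large $n$, $R\ge\sqrt n$, and $\theta\to1$ uniformly in $\ell$. Define
\[
\bar L_c(I)=\frac1{m_c|I|}\sum_{t\in I}\Lambda_c(\eps_t,\ldots,\eps_{t+m_c-1}),\qquad
Y=\frac1R\sum_{i=1}^R\max_\lambda\Psi\Big(\sum_{c\in\mathcal D}\lambda_c\bar L_c(I_i')\Big).
\]
For $|I|\ge\ell$, the matrices $\bar L_c(I)$ and $L_c(I;\eps)$ differ by at most $K^C/\ell$.

\begin{lemma}\label{lem:design}
Under Conditions \ref{C1} and \ref{C2}, $\E(\theta Y-Z)_+\le K^CN^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\lambda^i$ be the weights used in cycle $i$. Let $T_i$ be the sum of $\Lambda_{c(j)}(\boldsymbol\eps_j)$ over its blocks, divided by $|I_i'|$. Condition on the errors, Step 1 and $\ell$. The $T_i$ are then independent and bounded by $K^C$. Given the rule $c$, each interval of length $m_c$ within $I_i'$ is a block with probability $1/m_c$. So the conditional mean of $T_i$ is $\sum_c\lambda_c^iL_c(I_i';\eps)$, and
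\begin{equation}\label{eq:lln}
\E\Big|\frac1n\sum_j\Lambda_{c(j)}(\boldsymbol\eps_j)
-\frac\theta R\sum_i\sum_c\lambda_c^i\bar L_c(I_i')\Big|\le K^Cn^{-1/8}.
\end{equation}

Put $d_i=\max_c|L_c(I_i;r)-\bar L_c(I_i')|$. By the choice of $\lambda^i$, the value $\Psi\{\sum_c\lambda_c^i\bar L_c(I_i')\}$ is within $2d_i$ of its maximum over $\lambda$. Concavity and \eqref{eq:lln} give
\[
\E(\theta Y-Z)_+\le2\,\E\Big[\frac1R\sum_id_i\Big]+K^Cn^{-1/8}.
\]
Write $\bar L=(\bar L_c)_{c\in\mathcal D}$. Then
$d_i\le|\bar L(I_i)-\bar L(I_i')|+K^C(|\Delta|+\ell^{-1})$.

For an integer $l$ let $v(l)=\E|\bar L([1,l])|^2$, so that $0\le v(l)\le K^C$. The value of $\bar L$ on a cycle is the average of its values on $H$ intervals of length $\ell$. By stationarity, and given $\ell$, the expected sum of squared deviations of these $H$ values from their average is $H\{v(\ell)-v(H\ell)\}$. The difference $\bar L(I_i)-\bar L(I_i')$ is $H/(H-1)$ times the first deviation. Hence
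\[
\E\big[\,|\bar L(I_i)-\bar L(I_i')|^2\mid\ell\,\big]\le4H\{v(\ell)-v(H\ell)\}.
\]
The sum of the right side over the $N$ possible values of $\ell$ telescopes. Its average is therefore at most $K^C/N$. The Cauchy--Schwarz inequality and \eqref{eq:Delta} complete the proof.
\end{proof}

By Lemma \ref{lem:design} the event $\mathcal E=\{Z\ge\theta Y-K^{-2}\}$ has $P(\mathcal E^c)=o(K^{-2})$. Two lower bounds on $Y$ are now needed.

First let $0<\kappa<\Psi_A$, and take the mixture given by Lemma \ref{lem:var}. Its rules belong to $\mathcal D$ for all large $n$. For each of them, stationarity and the mean ergodic theorem give $\E|\bar L_c(I)-m_c^{-1}\E\Lambda_c|\to0$ as $|I|\to\infty$, wherever $I$ is located. Using this mixture in every term of $Y$ shows that
\begin{equation}\label{eq:prob}
P(Z<\kappa)\to0 .
\end{equation}

The second bound controls small values of $Z$. Let $W$ be one plus the average of $\eps_t^2$ over all main stretches. Then $\|W\|_{q/2}\le C$. The uniform mixture of the $p$ basic rules with scale $s$ has
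\[
\Lambda(e)=s^{-2}\{2\cos(e/s)-\sin^2(e/s)\}M_0\succeq2s^{-2}(1-e^2/s^2)M_0 .
\]
Use this mixture or the null rule, whichever is better, in each term of $Y$. This gives
\[
Y\ge2s^{-2}(1-W/s^2)\Psi(M_0),\qquad s=1,\ldots,K.
\]
If $W\le K$ and $K\ge8$, one may take $s=\lceil\sqrt{2W}\rceil$, and then $Y\ge\Psi(M_0)/(8W)$. So for large $n$,
\[
Z\ge\Psi(M_0)/(16W)\qquad\text{on }\mathcal E\cap\{W\le K\}.
\]
With $\tau=1/K$ this has two consequences:
\[
P(Z<2\tau)=O(K^{-1}),\qquad
Z^{-1}1\{Z\ge\tau/2\}\le CW+2K1_{\mathcal E^c}.
\]
Since $n/n_0=O(\log K)$, the first makes the second term in Lemma \ref{lem:est} vanish. The second shows that $Z^{-1}1\{Z\ge\tau/2\}$ is uniformly integrable. By \eqref{eq:prob} its expectation has upper limit at most $1/\kappa$. Letting $\kappa\uparrow\Psi_A$ gives
\[
\limsup_{n\to\infty}n\E|\hat\beta-\beta|^2\le1/\Psi_A .
\]
The risk does not depend on $\beta$, so Theorem \ref{thm:lower} proves the first assertion.

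For fixed designs let $0<\kappa<\Psi_F$ and $0<\delta<1$. Take a mixture $\lambda$ of constant rules from Lemma \ref{lem:var}. Run Algorithm \ref{alg} with this $\lambda$ in every cycle, with $n_0=p\lfloor\delta n/p\rfloor$ and with $\tau=(1-\delta)\kappa/2$. The design then depends on $\omega$ alone, and its risk is free of $\beta$. Now $\theta\to1-\delta$. The bound \eqref{eq:lln} still holds, and with the mean ergodic theorem it gives $P\{Z<(1-\delta)\kappa\}\to0$. Both $n/n_0$ and $1/\tau$ are bounded. Lemma \ref{lem:est} therefore gives $\limsup n\mathcal R_n^F(P)\le1/\{(1-\delta)\kappa\}$. Let $\delta\downarrow0$ and $\kappa\uparrow\Psi_F$, and apply Theorem \ref{thm:lower}.

Finally, comparing the two limits with \eqref{eq:finite} shows that the suprema in \eqref{eq:rates} are limits. \qed

\subsection{Proof of Theorem \ref{thm:markov}}

For a chain of order $k$, the density $f_m$ is a product of copies of $f_{k+1}$ divided by a product of copies of $f_k$. Each factor is absolutely continuous on almost every coordinate line and is positive $P$-almost surely. Logarithmic differentiation gives
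\[
S_u=\sum_{t\le k}S_t^{(k)}u_t+\sum_{t=k+1}^m\sum_{j=0}^ks_{t,j}u_{t-j},
\]
where $S^{(k)}$ is the score of $f_k$. Apply \eqref{eq:score} in dimensions $k$ and $k+1$ to functions of the first $k$ coordinates. Together with the Markov property, this shows that $s_{t,j}$ has conditional mean zero given the past. Thus, uniformly in $u$ and $m$,
\begin{equation}\label{eq:J}
J(u)=O(1)+\sum_{t=k+1}^m\sum_{i,j=0}^k\E[I_{ij}(t)u_{t-i}u_{t-j}^T].
\end{equation}
By Theorem \ref{thm:main} the rates can be computed as $m\to\infty$, so the $O(1)$ term may be ignored. Let $\mathcal C=\conv\{xx^T:x\in\X\}$.

(a) The matrix $(I_{ij})$ is positive semidefinite, so it is at most $k+1$ times its diagonal. The sum in \eqref{eq:J} is therefore at most $(k+1)(m-k)\mu M$ for some $M\in\mathcal C$. This gives the upper bound. Averaging a classical optimal design over $\Gamma$ gives an optimal design with mean zero. Drawing the $u_t$ independently from it removes the terms with $i\ne j$, and gives $\Psi_F\ge\mu\Psi_0$.

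(b) Let $\X=-\X$. Since
\[
b(u_tu_{t-1}^T+u_{t-1}u_t^T)\preceq|b|(u_tu_t^T+u_{t-1}u_{t-1}^T),
\]
the sum in \eqref{eq:J} is at most $(m-1)(\mu+2\E|b|)M$ for some $M\in\mathcal C$. Equality with an optimal $M$ is obtained by drawing $u_1$ from a classical optimal design, and taking $u_t=u_{t-1}$ if $b\ge0$ and $u_t=-u_{t-1}$ otherwise.

For the simplex, the sets $\mathcal M_m^A$ and $\mathcal M_m^F$ are invariant under permutations of the treatments. Averaging over permutations sends $M$ to $(\tr M/p)I_p$. It is therefore enough to maximize $\tr M/p^2$, and $\Psi_0=1/p^2$. The $t$th term of \eqref{eq:J} has trace $\mu+2\E[b\,u_t^Tu_{t-1}]$. The inner product is $1$ if the treatment is repeated and $-1/(d-1)$ if it is changed. The maximum is $\mu+2\E h(b)$.

For constant policies both arguments apply with $\E b$ in place of $b$. The function $h$ is convex and is linear on each side of its kink at zero. Hence $\E h(b)>h(\E b)$ exactly when $b$ takes both signs.

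(c) If the $I_{ij}$ are non-random, \eqref{eq:J} shows that $J(u)$ is, up to $O(1)$, an average of the information matrices of constant policies.

For regular Gaussian errors write the inverse covariance matrix of $(\eps_1,\ldots,\eps_m)$ as $L^TL$, with $L$ lower triangular. The components of $\zeta=L(\eps-\E\eps)$ are the standardized innovations. Regarding $u$ as an $m\times p$ matrix, $S_u=(Lu)^T\zeta$, and row $t$ of $Lu$ is determined by the errors before time $t$. Thus $J(u)=\E[u^TL^TLu]$, which is again such an average. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Partition the integers into \emph{segments} by a stationary renewal process. The segment lengths are distributed as $T\ge2$, with $\E T<\infty$. Let $\sigma_t$ be independent fair signs, independent of the partition. Let $O_t$ be a bounded integer label that records $\sigma_t$, $\sigma_{t+1}$, and whether $t$ begins or ends a segment. If $T$ is constant, let it also record the position of $t$ in its segment.

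Let $f_0(\eta)=\cos^2(\pi\eta/2)$ on $[-1,1]$. This density has score $\psi=-f_0'/f_0$ and Fisher information $\pi^2$. Its characteristic function vanishes at all nonzero multiples of $2\pi$. Fix a positive multiple $\nu$ of $2\pi$. Given all the labels, draw the vectors $(\eta_t)_{t\in B}$ independently for different segments $B$, with density
\[
\Big(1+\tfrac12\cos\vartheta_B\Big)\prod_{t\in B}f_0(\eta_t),\qquad
\vartheta_B=\nu\sum_{t\in B}\sigma_t\eta_t .
\]
Integrating out any one coordinate removes the cosine. So this is a density, and each proper subvector has independent components with density $f_0$.

Set $\eps_t=3O_t+\eta_t$, so that $O_t$ and $\eta_t$ can be read from $\eps_t$. The process is bounded. It is stationary and ergodic, being a factor of the stationary version of a concatenation of independent, identically distributed segments. If $T=k+1$ it is Markov of order $k$.

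The density of $(\eps_1,\ldots,\eps_m)$ is continuously differentiable, and its scores are square integrable. With $B$ ranging over the segments contained in $[1,m]$,
\begin{equation}\label{eq:exscore}
S_u=\sum_{t=1}^mu_t\psi(\eta_t)+\nu\sum_Bh_B\sum_{t\in B}\sigma_tu_t,\qquad
h_B=\frac{\sin\vartheta_B}{2+\cos\vartheta_B}.
\end{equation}
Under the product density, $\vartheta_B$ is uniform modulo $2\pi$. Its actual density modulo $2\pi$ is therefore $(1+\frac12\cos\vartheta)/(2\pi)$. Given the labels, the $h_B$ are thus independent with mean zero and a variance $v_0>0$ that does not depend on $\nu$ or $B$.

Suppose that $u$ depends on the labels only. Given the labels, the contributions of different segments to the first sum in \eqref{eq:exscore} are independent and centered. Each segment's density is at most $3/2$ times the product density. The second moment of that sum is hence at most $\frac32\pi^2m\le16m$. The second sum has second moment
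\[
\nu^2v_0\,\E\sum_B\Big(\sum_{t\in B}\sigma_tu_t\Big)^2 .
\]
For a constant policy the expectation is at most $m$.

The choice $u_1=1$ and $u_t=\sigma_t$ for $t\ge2$ is a policy, because $\sigma_t$ can be read from $\eps_{t-1}$. For this policy the expectation is at least
\[
\E\sum_{B\subset[2,m]}|B|^2=\sum_jj^2(m-j)_+\frac{P(T=j)}{\E T}.
\]
After division by $m$ this tends to $\E T^2/\E T$. The triangle inequality gives
\[
\Psi_F^{1/2}\le\nu\sqrt{v_0}+4,\qquad
\Psi_A^{1/2}\ge\nu\sqrt{v_0\,\E T^2/\E T}-4 .
\]
For (a), take $T=k+1$, let $\nu\to\infty$, and combine with Theorem \ref{thm:markov}(a). For (b), take $\E T<\infty=\E T^2$ and apply Theorems \ref{thm:lower} and \ref{thm:main}. \qed

\end{document}
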